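# MINIMAX FLIP PROBABILITIES FOR LINEAR AND NONLINEAR DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durrant and Kabán computed the probability that a Gaussian projection from $\mathbb R^d$ to $\mathbb R^k$ changes the sign of a dot product. We ask how small this probability can be made by any random maps, in the worst case over unit vectors whose angle is at most $\theta$ or at least $\pi-\theta$. Here $d\ge3$, $1\le k<d$, $0<\theta<\pi/2$, and a vanishing dot product counts as a flip. For linear maps we find the exact optimum. It is a hypergeometrically weighted form of the spherical cap formula, it is attained by a uniformly random orthogonal projection, and it is strictly below the Gaussian value for $k\ge2$. We then prove that arbitrary measurable maps, possibly different for the two vectors, can gain at most a factor $\exp(O(\sqrt{k\log(k+1)}))$, uniformly in $d$ and $\theta$. This determines the optimal order as $\theta\to0$. It also determines the optimal exponent when $\theta$ is fixed, $d\to\infty$ and $k/d\to\alpha\in(0,1]$, a regime in which Gaussian projection is exponentially suboptimal. For $k=2$ we construct a nonlinear map that beats every linear one.

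*Mathematics Subject Classification.* Primary 60D05; Secondary 15B52, 68Q17.

*Key words and phrases.* Flip probability, random orthogonal projection, probabilistic sign-rank, waist of the sphere.

## 1. Statement of Theorem and Proof

Let $S$ be the unit sphere of $\mathbb R^d$. A *scheme* is a random pair $(A,B)$ of maps $S\to\mathbb R^k$, jointly measurable in the randomness and the argument. It *flips* $\mathbf n,\mathbf m\in S$ if $(\mathbf n^T\mathbf m)\,A(\mathbf n)^TB(\mathbf m)\le0$. Put

$$\delta(A,B;\theta)=\sup_{|\mathbf n^T\mathbf m|\ge\cos\theta}\Pr[(A,B)\text{ flips }\mathbf n,\mathbf m],\qquad \Delta_{k,d}(\theta)=\inf_{(A,B)}\delta(A,B;\theta).$$

By the theorem of Durrant and Kabán [5], when $A=B$ is a Gaussian matrix, $\delta(A,B;\theta)$ equals

$$f_k(\theta)=\frac{\int_0^\theta\sin^{k-1}\phi\,d\phi}{\int_0^\pi\sin^{k-1}\phi\,d\phi}.$$

**Theorem 1 (Minimax Flip Probability).** *Let $d\ge3$, $1\le k<d$ and $\theta\in(0,\pi/2)$.*

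(1) *Let $R$ be a uniformly random $k\times d$ matrix with orthonormal rows. Its flip probability on a pair at angle $\theta$, which also equals $\delta(R,R;\theta)$, is*

$$F_{k,d}(\theta)=\frac{\int_0^\theta\sin^{k-1}\phi\;K(\phi)\,d\phi}{\int_0^\pi\sin^{k-1}\phi\;K(\phi)\,d\phi},\qquad K(\phi)={}_2F_1\Big(\frac{k-1}2,\frac{k+1}2;\frac{d+k-1}2;\sin^2\phi\Big).\tag{1.1}$$

*This quantity decreases with $k$, tends to $f_k(\theta)$ as $d\to\infty$, and is strictly less than $f_k(\theta)$ if $k\ge2$.*

(2) *Every scheme in which $B$ is linear has $\delta(A,B;\theta)\ge F_{k,d}(\theta)$, whatever $A$ is. If $d\ge k+3$, the same lower bound holds for the worst-case error of every rule that guesses the sign of $\mathbf n^T\mathbf m$ from $\mathbf n$, a random $k\times d$ matrix $B$, and $B\mathbf m$.*

(3) *Over all schemes, with no assumption of linearity or continuity,*

$$\frac{e^{-\sqrt{2k\log(k+1)}}}{300(k+1)^3}\,F_{k,d}(\theta)\ \le\ \Delta_{k,d}(\theta)\ \le\ F_{k,d}(\theta).\tag{1.2}$$

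(4) *If $k=2$, there is a nonlinear scheme with $A=B$ and $\delta(A,A;\theta)<F_{2,d}(\theta)$.*

**Corollary 2.** (1) *For fixed $d\ge3$ and $1\le k<d$, we have $\Delta_{k,d}(\theta)=\Theta(\theta^k)$ as $\theta\to0$.*

(2) *Fix $\theta\in(0,\pi/2)$, and let $d\to\infty$ with $k<d$ and $k/d\to\alpha\in(0,1]$. Then*

$$\frac1k\log\frac1{\Delta_{k,d}(\theta)}\ \longrightarrow\ \log\frac1{\sin\theta}+\frac12\min_{0<u<1}\left\{\frac{D(\alpha\|u)}\alpha+\log\frac{1-u\sin^2\theta}{1-u}\right\},\tag{1.3}$$

*where $D(\alpha\|u)=\alpha\log\frac\alpha u+(1-\alpha)\log\frac{1-\alpha}{1-u}$. The minimum is strictly positive, so the limit exceeds the exponent $\log(1/\sin\theta)$ of $f_k(\theta)$.*

### 1.1. Outline of proof and preliminaries

Parts 1 and 2 come from fixing the map and randomising the pair of vectors. The flip probability is then governed by the distance from one vector to the kernel of the map.

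The main work is in part 3, where there is no kernel. We replace it by a set of points whose neighbours cannot nearly all be sent into one open half-space. This set is the zero set of a continuous odd map, so the waist inequality shows that its neighbourhoods are at least as large as those of a kernel. An estimate for the intersection of two caps turns this into a lower bound on flips. Part 4 rounds the projected vectors to the vertices of a regular polygon with an odd number of sides.

Write $\sigma$ for the uniform probability measure on $S$, and $C(x,\phi)$ for the cap with centre $x$ and angular radius $\phi$.

**Coordinates.** Fix a $k$-dimensional subspace $L$ with orthogonal projector $P$. For $x$ uniform on $S$, define $\varrho$ by $\sin\varrho=\|Px\|$. Almost surely $\varrho\in(0,\pi/2)$, and $\sin^2\varrho\sim\mathrm{Beta}(k/2,(d-k)/2)$. Let $y=\cos\phi\,x+\sin\phi\,w$, where $w$ is a uniform unit vector in $x^\perp$.

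Take an orthonormal basis of $L$ beginning with $Px/\|Px\|$. Its remaining vectors are orthogonal to $x$, and in this basis

$$Py=\big(\cos\phi\sin\varrho+\sin\phi\cos\varrho\,W_1,\ \sin\phi\,W_2,\ \dots,\ \sin\phi\,W_k\big).\tag{1.4}$$

Here $(W_1,\dots,W_{d-1})$ is uniform on $S^{d-2}$ and independent of $x$.

**Tubes and caps.** For integers $a,b\ge1$ and $s\in[0,1]$, let $I_{a,b}(s)=\Pr[\mathrm{Beta}(a/2,b/2)\le s^2]$. For $r,\phi\in[0,\pi/2]$ and $t\in[0,1]$,

$$\begin{gathered}T(r):=\Pr[\varrho\le r]=I_{k,d-k}(\sin r),\qquad \sigma(C(x,\phi))=\tfrac12I_{d-1,1}(\sin\phi),\\ \Pr[W_1\ge t]=\tfrac12I_{d-2,1}\big(\sqrt{1-t^2}\big).\end{gathered}\tag{1.5}$$

Set $\kappa=1+1/(3k)$. The next lemma is proved in the Appendix.

**Lemma 3.** *For integers $a,b\ge1$ and $s,\lambda\in(0,1]$,*

$$I_{a,1}(s)\le s^a,\qquad I_{a,b}(\lambda s)\ge(6k)^{-1/2}\lambda^{\kappa a}I_{a,b}(s).$$

**The waist inequality.** We use the version for odd maps of Gromov's theorem [9, 14], as given by Akopyan and Karasev [2, Theorem 4.1]:

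*If $\Psi:S\to\mathbb R^k$ is continuous and odd, then for each $r>0$ the $r$-neighbourhood of $\Psi^{-1}(0)$ has at least the volume of the $r$-neighbourhood of an equatorial $S^{d-1-k}$.*

Distances are geodesic. For $r\le\pi/2$ the latter neighbourhood has measure $T(r)$.

**Making a scheme odd.** For an odd Borel function $\chi:S\to\{\pm1\}$, define

$$A^\chi(x)=\chi(x)A(\chi(x)x).\tag{1.6}$$

This map is odd. The scheme $(A^\chi,B^\chi)$ flips $x,y$ exactly when $(A,B)$ flips $\chi(x)x,\chi(y)y$. Take $\chi(x)$ to be the sign of the first nonzero coordinate of $x$. Then $\delta(A^\chi,B^\chi;\theta)\le\delta(A,B;\theta)$, so a lower bound for odd schemes holds for all schemes.

### 1.2. Proof of Theorem 1

*Proof of part 1.* The matrix $R^TR$ projects onto a uniformly random subspace. By rotation invariance we may instead fix the projector $P$ and use the random pair $x,y$ of (1.4), with $\phi=\theta$. The sign of $x^TPy$ is that of the first coordinate in (1.4). Since $W_1$ is symmetric, the flip probability is

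$$F_{k,d}(\theta)=\Pr[W_1\ge\cot\theta\tan\varrho]=\tfrac12\Pr[V\le\tan^2\theta],\qquad V=\frac{\tan^2\varrho}{W_1^2}.\tag{1.7}$$

This increases with $\theta$, and $R$ is odd, so it equals $\delta(R,R;\theta)$.

The independent variables $\tan^2\varrho$ and $W_1^2$ have densities proportional to $\tau^{k/2-1}(1+\tau)^{-d/2}$ and $v^{-1/2}(1-v)^{d/2-2}$ respectively. So the density of $V$ at $t$ is proportional to

$$t^{k/2-1}\int_0^1v^{(k-1)/2}(1-v)^{d/2-2}(1+tv)^{-d/2}\,dv.$$

By Euler's integral and Pfaff's transformation [1, 15.3.1 and 15.3.5], this is a constant multiple of

$$t^{k/2-1}\,{}_2F_1\Big(\frac d2,\frac{k+1}2;\frac{d+k-1}2;-t\Big)=\frac{t^{k/2-1}}{(1+t)^{(k+1)/2}}\,{}_2F_1\Big(\frac{k-1}2,\frac{k+1}2;\frac{d+k-1}2;\frac t{1+t}\Big).$$

Putting $t=\tan^2\phi$ shows that $\arctan\sqrt V$ has density proportional to $\sin^{k-1}\phi\,K(\phi)$ on $(0,\pi/2)$. This function is symmetric about $\pi/2$, which gives (1.1).

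Enlarging $L$ increases $\varrho$, so (1.7) decreases with $k$. As $d\to\infty$, each nonconstant coefficient of the series for $K$ decreases to zero, and dominated convergence gives $F_{k,d}(\theta)\to f_k(\theta)$.

For $k\ge2$ the weight $K$ is strictly increasing on $(0,\pi/2)$. Inserting it therefore strictly lowers the ratio of the integral over $(0,\theta)$ to the integral over $(\theta,\pi/2)$. Hence $F_{k,d}(\theta)<f_k(\theta)$. □

*Remark.* When $k=1$ we have $K\equiv1$, and (1.1) is the value $\theta/\pi$ of [8, Lemma 3.2]. When $k=2$ and $d=3$, (1.7) gives $F_{2,3}(\theta)\sim\theta^2/8$ as $\theta\to0$, against $f_2(\theta)\sim\theta^2/4$.

*Proof of part 2.* A worst-case probability is at least its average over a random admissible pair. By Fubini's theorem it suffices to bound that average for each realisation of the scheme. Fix one, and choose $L$ to contain the row space of $B$.

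Take $x,y$ as in (1.4) with $\phi=\theta$, and condition on $x$. A flip occurs when $v^Ty\le0$, where $v=B^TA(x)\in L$. If $v=0$, this is certain. Otherwise let $\gamma$ be the angle between $v$ and $x$. Since $v\in L$, we have $|\cos\gamma|\le\sin\varrho$, and hence $\cot\gamma\le\tan\varrho$.

The variable $v^Ty/\|v\|$ has the law of $\cos\theta\cos\gamma+\sin\theta\sin\gamma\,W_1$. The conditional flip probability is therefore

$$\Pr[W_1\ge\cot\theta\cot\gamma\mid x]\ \ge\ \Pr[W_1\ge\cot\theta\tan\varrho\mid x].$$

Averaging over $x$ and using (1.7) proves the first claim.

For the second claim, choose $\phi=\theta$ or $\phi=\pi-\theta$ with equal probability. Reveal $x$ and $Py$, which determines $By$. The vector $(W_1,\dots,W_k)$ has density proportional to $(1-\|w\|^2)^{(d-k-3)/2}$ on the unit ball. If $d\ge k+3$, this is a nonincreasing function of $|w_1|$.

By (1.4), the two conditional laws of $Py$ are thus translates of one density that is nonincreasing in the absolute value of the first coordinate. The translations are by $\pm\cos\theta\sin\varrho$ in that coordinate. The sign of the first coordinate is consequently a maximum likelihood rule, and it minimises the average error. That error is (1.7). □

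The following lemma supplies the substitute for a kernel.

**Lemma 4.** *Let $B:S\to\mathbb R^k$ be odd and Borel, and put $H_u=\{y\in S:u^TB(y)\le0\}$. Fix $\phi'\in(0,\pi/2)$, and let $\nu_z$ be the uniform probability measure on $C(z,\phi')$. There is a closed set $Z\subseteq S$ such that*

(a) *$\nu_z(H_u)\ge1/(k+1)$ for all $z\in Z$ and $u\in\mathbb R^k$;*

(b) *$\sigma\{x:\operatorname{dist}(x,Z)\le r\}\ge T(r)$ for all $r\in(0,\pi/2]$.*

*Proof.* With $du$ the uniform measure on $S^{k-1}$, define

$$\Psi(z)=\int_{S^{k-1}}u\,\Big(\frac1{k+1}-\nu_z(H_u)\Big)_+du,\qquad Z=\Psi^{-1}(0).$$

The map $z\mapsto\nu_z$ is continuous in total variation, so $\Psi$ is continuous. Since $B$ is odd, $\nu_{-z}(H_u)=\nu_z(H_{-u})$, so $\Psi$ is odd. The waist inequality gives (b).

For (a), note that $H_0=S$, so only unit vectors $u$ matter. Let

$$U_z=\{u\in S^{k-1}:\nu_z(H_u)<1/(k+1)\}.$$

We show that $\Psi(z)\ne0$ whenever $U_z$ is nonempty.

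Suppose that the origin lay in the convex hull of $U_z$. By Carathéodory's theorem it would be a convex combination of some $u_0,\dots,u_k\in U_z$. The measures $\nu_z(H_{u_i})$ sum to less than one, so some $y$ satisfies $u_i^TB(y)>0$ for every $i$. Taking the convex combination gives $0>0$, a contradiction.

There is therefore a vector $v\neq0$ with $v^Tu\ge0$ on $U_z$. By Fatou's lemma, $u\mapsto\nu_z\{y:u^TB(y)>0\}$ is lower semicontinuous. Hence $U_z$ is open and, being nonempty, has positive measure. The set $S^{k-1}\cap v^\perp$ has measure zero, so $v^T\Psi(z)>0$. □

*Proof of part 3.* The upper bound follows from part 1. For the lower bound, take an odd scheme and write $\delta=\delta(A,B;\theta)$. Draw $x$ uniformly from $S$ and $y$ uniformly from $C(x,\theta)$. By Fubini's theorem, some realisation of the scheme satisfies

$$\delta\ \ge\ \int_S\frac{\sigma(H_{A(x)}\cap C(x,\theta))}{\sigma(C(x,\theta))}\,d\sigma(x).\tag{1.8}$$

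Fix this realisation, and define

$$q(r)=\big(1-\cot^2\theta\tan^2r\big)_+^{1/2},\qquad M=\sup_{0<r<\theta}T(r)\,q(r)^{\kappa(d-1)}.$$

We bound $\delta$ from below, and $F_{k,d}(\theta)$ from above, in terms of $M$.

*Step 1: choosing two radii.* Fix $r\in(0,\theta)$. Put $s=\sin r$ and $t=q(r)\sin\theta$, so that $(1-s^2)(1-t^2)=\cos^2\theta$. Set

$$\epsilon=\sqrt{\frac{2\log(k+1)}{d-2}},\qquad \ell=\epsilon\sqrt{k(d-1)},\qquad \lambda=\Big(1+\frac\ell k\Big)^{-1/2},\qquad \mu=\Big(1+\frac\ell{d-1}\Big)^{-1/2}.$$

These choices give

$$\sqrt{(1-\lambda^2)(1-\mu^2)}=\epsilon\lambda\mu,\qquad \lambda^k\mu^{d-1}\ge e^{-\ell}.$$

Define $r',\phi'\in(0,\pi/2)$ by $\sin r'=\lambda s$ and $\sin\phi'=\mu t$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\cos r'\cos\phi'&=\sqrt{(1-s^2)+(1-\lambda^2)s^2}\ \sqrt{(1-t^2)+(1-\mu^2)t^2}\\&\ge\cos\theta+\epsilon\sin r'\sin\phi'.\end{aligned}\tag{1.9}$$

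*Step 2: points near $Z$ are often flipped.* Apply Lemma 4 with this $\phi'$. Suppose that $x$ is at distance $r_0\le r'$ from some $z\in Z$. Let $y\sim\nu_z$, and let $\phi\le\phi'$ be its angle with $z$. Then

$$x^Ty=\cos r_0\cos\phi+\sin r_0\sin\phi\;W,$$

where $W$ has the law of $W_1$. If $W\ge-\epsilon$, then (1.9) gives

$$x^Ty\ge\cos r'\cos\phi'-\epsilon\sin r'\sin\phi'\ge\cos\theta,$$

that is, $y\in C(x,\theta)$. By (1.5) and Lemma 3,

$$\Pr[W<-\epsilon]\le\tfrac12(1-\epsilon^2)_+^{(d-2)/2}\le\frac1{2(k+1)}.$$

Together with Lemma 4(a), this yields

$$\nu_z\big(H_{A(x)}\cap C(x,\theta)\big)\ge\frac1{2(k+1)}.$$

By Lemma 4(b), such points $x$ have measure at least $T(r')$. We insert this in (1.8), use (1.5), and apply Lemma 3 twice:

$$\begin{aligned}\delta&\ge\frac{I_{k,d-k}(\lambda s)}{2(k+1)}\cdot\frac{I_{d-1,1}(\mu\,q(r)\sin\theta)}{I_{d-1,1}(\sin\theta)}\\&\ge\frac{(\lambda^k\mu^{d-1})^\kappa}{12k(k+1)}\;T(r)\,q(r)^{\kappa(d-1)}.\end{aligned}$$

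Since $r$ was arbitrary,

$$\delta\ge\frac{e^{-\kappa\ell}}{12k(k+1)}\,M.\tag{1.10}$$

*Step 3: comparing $M$ with $F_{k,d}$.* Put

$$p=\frac{(d-2)k}{k+1},\qquad \eta=\frac p{\kappa(d-1)}\in(0,1).$$

Our hypotheses imply $d-2\ge k/2$, so

$$\eta^{-k/2}=\Big[\Big(1+\frac1{d-2}\Big)\Big(1+\frac1k\Big)\Big(1+\frac1{3k}\Big)\Big]^{k/2}\le e^{5/3}<6.$$

Given $r\in(0,\theta)$, define $r_1\in(0,r)$ by $\tan^2r_1=\eta\tan^2r$. Bernoulli's inequality gives $q(r_1)\ge q(r)^\eta$. The density of $\tan^2\varrho$ is $\tau^{k/2-1}$ times a decreasing function, so $T(r_1)\ge\eta^{k/2}T(r)$. It follows that

$$T(r)\,q(r)^p\le6\,T(r_1)\,q(r_1)^{\kappa(d-1)}\le6M.$$

On $[0,\theta]$ the function $q$ decreases continuously from $1$ to $0$. The last inequality therefore says that $\Pr[q(\varrho)\ge u]\le6Mu^{-p}$ for all $u\in(0,1)$.

By (1.5) and (1.7),

$$F_{k,d}(\theta)=\tfrac12\,\mathrm E\,I_{d-2,1}(q(\varrho)).\tag{1.11}$$

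Lemma 3 now gives

$$F_{k,d}(\theta)\le\tfrac12\,\mathrm E\,q(\varrho)^{d-2}\le3M(d-2)\int_0^1u^{d-3-p}\,du=3(k+1)M.\tag{1.12}$$

*Step 4: the constant.* Using $d-2\ge k/2$ again,

$$\kappa\sqrt{\frac{d-1}{d-2}}\le\Big(1+\frac1{3k}\Big)\Big(1+\frac1k\Big)\le1+\frac5{3k}.$$

Since $\log(k+1)\le k\log2$, we obtain

$$\kappa\ell\le\sqrt{2k\log(k+1)}+\tfrac53\sqrt{2\log2}<\sqrt{2k\log(k+1)}+2.$$

Combining this with (1.10), (1.12) and $36e^2<300$ proves (1.2). □

*Remark.* The proof uses only the signs of the dot products $A(x)^TB(y)$. It places no restriction on the lengths of the image vectors or on the precision of their coordinates.

*Proof of part 4.* Let $k=2$, and let $R$ be as in part 1. For $\mathbf n,\mathbf m$ at angle $\phi\in(0,\theta]$, let $\omega$ be the angle between $R\mathbf n$ and $R\mathbf m$. Put $G_\phi(\gamma)=\Pr[\omega>\gamma]$ for $\gamma\in(0,\pi)$. By (1.4),

$$G_\phi(\gamma)=\Pr\big[\cot\phi\sin\varrho+W_1\cos\varrho<|W_2|\cot\gamma\big].\tag{1.13}$$

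In particular, $G_\phi(\gamma)$ is nondecreasing in $\phi$, and $G_\theta(\pi/2)=F_{2,d}(\theta)$.

We first check that $G_\theta'(\pi/2)$ exists and is negative. For $\phi=\theta$, the left side of the inequality in (1.13) is $\Lambda\sin(\varrho-r_0)$, where

$$\Lambda=(\cot^2\theta+W_1^2)^{1/2}\ge\cot\theta,\qquad r_0=-\arctan(W_1\tan\theta)\in[-\theta,\theta].$$

If $\varrho-r_0\ge\pi/2$, this left side is at least $\cot\theta\cos\theta$. Hence, for $|\cot\gamma|<\cot\theta\cos\theta$,

$$G_\theta(\gamma)=\mathrm E\,T\Big(r_0+\arcsin\frac{|W_2|\cot\gamma}\Lambda\Big).$$

Here $T(r)=1-\cos^{d-2}r$ for $0\le r<\pi/2$, and $T(r)=0$ for $r<0$. This function has a bounded continuous derivative on $(-\infty,\pi/2)$. Differentiating under the expectation gives

$$G_\theta'(\pi/2)=-\mathrm E\big[T'(r_0)|W_2|/\Lambda\big]<0.$$

*The construction.* Let $j\ge1$ be an integer and $h=2\pi/(4j+1)$, so that $\pi/2=(j+\frac14)h$. Let $Q:\mathbb R^2\to S^1$ round the argument of a vector to the nearest multiple of $h$, with any fixed convention at ties and at the origin.

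Let $g$ be a standard Gaussian vector independent of $R$. Let $\chi(x)$ be the sign of the first nonzero entry of $(g^Tx,x_1,\dots,x_d)$. Following (1.6), take

$$A=B=(Q\circ R)^\chi.$$

This map is odd and never flips a pair of equal vectors. It suffices to consider pairs at angle $\phi\in(0,\theta]$.

*The effect of rounding.* Apply a common uniform rotation to two planar vectors at angle $\omega\in[0,\pi]$, and then round them. The resulting directions differ by $ih$, where $i=\lfloor\omega/h+U\rfloor\le2j+1$ and $U$ is uniform on $[0,1]$. Their dot product is positive if $i\le j$ and negative otherwise. So it is negative exactly when

$$\omega\ge\frac\pi2+hX,\qquad X=\tfrac34-U\ \text{ uniform on }\big[-\tfrac14,\tfrac34\big].$$

This applies to our scheme because the law of $R$ is invariant under rotations of $\mathbb R^2$.

If $\chi(\mathbf n)=\chi(\mathbf m)$, the vectors being rounded are at angle $\omega$, and a flip means that their rounded dot product is negative. Otherwise they are at angle $\pi-\omega$, and a flip means that it is positive. The second case has probability $\phi/\pi$ by [8, Lemma 3.2]. The flip probability is therefore

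$$\Big(1-\frac\phi\pi\Big)\,\mathrm E\,G_\phi\Big(\frac\pi2+hX\Big)+\frac\phi\pi\,\mathrm E\,G_\phi\Big(\frac\pi2-hX\Big).\tag{1.14}$$

Both expectations are nondecreasing in $\phi$. The second is at least the first, because $-X$ has the law of $X-\frac12$. Thus (1.14) is largest at $\phi=\theta$. As $\mathrm EX=\frac14$,

$$\delta(A,A;\theta)=F_{2,d}(\theta)+\frac h4\Big(1-\frac{2\theta}\pi\Big)G_\theta'\Big(\frac\pi2\Big)+o(h).$$

For large $j$ this is less than $F_{2,d}(\theta)$, and the theorem is proved. ■

*Proof of Corollary 2.* By (1.2), it suffices to prove both statements with $F_{k,d}$ in place of $\Delta_{k,d}$. The first follows from (1.1), since $K(0)=1$.

For the second, (1.11) and Lemma 3 give

$$(6k)^{-1/2}\,\mathrm E\,q(\varrho)^{\kappa(d-2)}\le2F_{k,d}(\theta)\le\mathrm E\,q(\varrho)^{d-2}.$$

Let $b$ be either of these two exponents, so that $b/d\to1$. The substitution $\sin^2\varrho=u\sin^2\theta$ gives $q(\varrho)^2=(1-u)/(1-u\sin^2\theta)$. Hence

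$$\mathrm E\,q(\varrho)^b=\frac{\sin^k\theta}{\beta(\frac k2,\frac{d-k}2)}\int_0^1u^{k/2-1}(1-u)^{b/2}(1-u\sin^2\theta)^{(d-k-b)/2-1}\,du,$$

where $\beta$ is the beta function.

By Stirling's formula, $\beta(\frac k2,\frac{d-k}2)^{2/d}\to\alpha^\alpha(1-\alpha)^{1-\alpha}$. The integrand raised to the power $2/d$ converges uniformly to the continuous function $u^\alpha(1-u)(1-u\sin^2\theta)^{-\alpha}$. The same power of the integral therefore tends to the maximum of this function, and

$$F_{k,d}(\theta)^{2/d}\longrightarrow\sin^{2\alpha}\theta\ \max_{0<u<1}\ e^{-D(\alpha\|u)}\Big(\frac{1-u}{1-u\sin^2\theta}\Big)^\alpha.$$

This is (1.3). The expression in braces there is continuous and positive on $(0,1)$ and tends to infinity at both ends. Its minimum is therefore positive. □

*Remark.* At $\alpha=1$ the minimum is attained at $u=1/(1+\cos\theta)$, and $\Delta_{k,d}(\theta)^{1/k}\to\tan(\theta/2)$. The corresponding Gaussian limit is $\sin\theta$.

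### 1.3. Geometric Interpretation

In [5], $f_k(\theta)$ is identified with the fraction of $S^k$ occupied by a cap of angular radius $\theta$. Formula (1.1) measures the same cap after the sphere has been given the density $K$. For $k\ge2$ this density moves mass towards the equator and so makes the cap lighter. It flattens as $d$ grows.

Formula (1.7) gives a second picture, on the original sphere. Flips happen near the kernel of the projection. If $z$ lies in the kernel, the image of a cap around $z$ is symmetric about the origin, so every closed half-space through the origin receives at least half of its mass.

Lemma 4 says that every odd Borel map into $\mathbb R^k$ has a set with the same property, with $1/(k+1)$ in place of $1/2$, and with tubes at least as large. To exploit the smaller fraction we must shrink the two radii in Step 1. This shrinking accounts for the factor $e^{-\sqrt{2k\log(k+1)}}$ in (1.2).

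## 2. Discussion

The Gaussian formula of [5] was applied to classification in [6]. Exponential upper bounds, including bounds for subgaussian matrices, appear in [11, 12], and another exact Gaussian expression appears in [18]. In [12] the Gaussian value also serves as a computable approximation to the value for orthogonal projection, which part 1 evaluates exactly. Sao [16] computes a related probability for orthogonal projections: that of preserving the order of two distances between independent Gaussian points. These results concern particular families of linear maps, whereas parts 2 and 3 optimise over the map.

The closest precedent for part 2 is Skorski's determination of the best failure probability for preserving lengths with linear maps [17]. The method of averaging over a uniformly random input is standard in that setting, and we have borrowed it.

For nonlinear maps, the problem belongs to the study of probabilistic dimension complexity [13] and sign-rank. Hatami, Hosseini and Meng [10] and Chornomaz, Moran and Waknine [4] use the Borsuk–Ulam theorem to bound the dimension of error-free representations of half-spaces with a margin. The latter paper also records that dimension $O(\log(1/\delta))$ suffices at a fixed margin if an error probability $\delta$ is allowed. Frick, Hosseini and Vasileuski [7] develop the topological method for the Hamming cube. Bindua, Hatami, Karimi and Robere [3] give lower bounds for approximate sign-rank, where a single embedding must serve every data distribution.

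The idea of extracting a continuous odd map from a sign representation comes from this line of work. Part 3 makes it quantitative by using the waist inequality in place of the Borsuk–Ulam theorem. The threshold $1/(k+1)$ and the convexity argument in Lemma 4 are modelled on Rado's centrepoint theorem [15].

Two questions remain open. First, we do not know whether the loss in (1.2) can be reduced to a polynomial in $k$, or to a constant. The present bound identifies $\log(1/\Delta_{k,d}(\theta))$ to first order only when $\log(1/F_{k,d}(\theta))$ is large compared with $\sqrt{k\log(k+1)}$, which excludes angles very close to $\pi/2$. Second, part 4 shows that some loss is unavoidable when $k=2$. Its construction is planar, and we do not know for which larger $k$ nonlinear maps have a strict advantage.

## Appendix

*Proof of Lemma 3.* Rescaling the beta integral gives

$$I_{a,b}(s)=s^a\,\frac{J(s)}{J(1)},\qquad J(s)=\mathrm E\,(1-s^2Y)^{b/2-1},\qquad Y\sim\mathrm{Beta}(a/2,1).$$

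If $b\ge2$, then $J$ is nonincreasing. Hence $I_{a,b}(\lambda s)\ge\lambda^aI_{a,b}(s)$, which is stronger than required.

Now let $b=1$. Then $J$ is increasing, which proves $I_{a,1}(s)\le s^a$. Since $\mathrm EY=a/(a+2)$, Jensen's inequality gives

$$J(\lambda s)^{-2}\le1-\lambda^2s^2\frac a{a+2}\le(1-\lambda^2)+(1-s^2)+\frac2{a+2}.$$

As $Y\le1$, we have $(1-s^2)J(s)^2\le1$. By log-convexity of the gamma function,

$$J(s)^2\le J(1)^2=\pi\,\frac{\Gamma(a/2+1)^2}{\Gamma((a+1)/2)^2}\le\frac{\pi(a+1)}2.$$

Put $\xi=a\log(1/\lambda)$, so that $a(1-\lambda^2)\le2\xi$. These estimates combine to give

$$\frac{J(s)^2}{J(\lambda s)^2}\le\frac\pi2(a+1)(1-\lambda^2)+1+\pi\le6+4\xi\le6k\,e^{2\xi/(3k)}.$$

Therefore

$$\frac{I_{a,1}(\lambda s)}{I_{a,1}(s)}=\lambda^a\,\frac{J(\lambda s)}{J(s)}\ge(6k)^{-1/2}\lambda^{a(1+1/(3k))}=(6k)^{-1/2}\lambda^{\kappa a}.\qquad\square$$
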